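# On the Exact Cost of Disjunction in Answer Set Programming: How Far Beyond Vertex Cover Can Structure Take Us?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hecher and Kiesel (2024) showed that, under the Exponential Time Hypothesis (ETH), disjunctive Answer Set Programming needs double-exponential time for the prominent structural parameters between vertex cover size and treewidth. They asked whether any parameter smaller than vertex cover size does better. We answer this, for rules of arbitrary length, for every parameter $k$ that counts the vertex deletions needed to bring the incidence graph into a hereditary class closed under disjoint unions.

Under ETH there are only three regimes. The optimal dependence on $k$ is $2^{\Theta(k)}$, or $2^{\Theta(k^2)}$, or at least double exponential. The first regime contains vertex cover size and ends as soon as the class contains an edge. The third already contains the distances to star forests and to disjoint paths on five vertices. We also determine how far a polynomial-time reduction from 3-CNF formulas with $N$ variables, each occurring at most three times, can compress these parameters. Under ETH, and for classes of bounded treewidth, the optimum is always one of $N$, $N/\log N$, $\sqrt N$, and $\log N$.

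## Introduction

In Answer Set Programming (ASP), a problem is described by a set of rules whose answer sets are its solutions. If rule heads may be disjunctions, deciding whether an answer set exists, the *consistency problem*, is $\Sigma_2^P$-complete (Eiter and Gottlob 1995). Bounded treewidth makes the problem tractable, but the dependence on the width is double exponential (Jakl, Pichler, and Woltran 2009).

Hecher and Kiesel (2024) examined whether stronger restrictions remove one exponential. They gave a single-exponential runtime for vertex cover size when rules have bounded length. For feedback vertex size, treedepth, and several other measures they proved double-exponential lower bounds under ETH, by reductions that use disjunction to compress the parameter exponentially. They expected little to be possible below vertex cover size, but left the boundary open.

Vertex cover size and feedback vertex size are both *deletion distances*: they count the atoms and rules that must be removed from the incidence graph to reach a fixed class $\mathcal H$. We study these parameters together and ask:

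- Does vertex cover size still help when rules are long?
- For which $\mathcal H$ does the runtime become double exponential, and what happens before that?
- For which $\mathcal H$ is exponential compression possible, and how much compression remains otherwise?

**Contributions.** We answer these questions for all classes $\mathcal H$ closed under induced subgraphs and disjoint unions. Rule length is unrestricted, as in the lower bounds of Hecher and Kiesel for feedback vertex size and treedepth. An *$(i,j)$-graph* is a connected incidence graph with exactly $i$ atoms and $j$ rules.

- We prove the following trichotomy for the distance $k$ to $\mathcal H$ (Theorem 4). Lower bounds assume ETH. The last one is tight if $\mathcal H$ has bounded treewidth.

| $\mathcal H$ contains | Dependence on $k$ |
|---|---|
| no edge | $2^{\Theta(k)}$ |
| an edge, but no $(2,3)$-graph and only finitely many $(1,b)$-graphs | $2^{\Theta(k^2)}$ |
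| a $(2,3)$-graph, or the $(1,b)$-graphs for all $b$ | not $2^{2^{o(k)}}$ |

- We classify compression (Theorem 5). The next table gives the smallest distance to $\mathcal H$ that a polynomial-time reduction can guarantee, starting from a 3-CNF formula with $N$ variables and at most three occurrences of each. Optimality assumes ETH and, in the last row, bounded treewidth.

| $\mathcal H$ contains | Best distance |
|---|---|
| no edge | $\Theta(N)$ |
| an edge, but no $(2,2)$-graph | $\Theta(N/\log N)$ |
| a $(2,2)$-graph, but no $(2,3)$-graph | $\Theta(\sqrt N)$ |
| a $(2,3)$-graph | $\Theta(\log N)$ |

- We show that the polynomial kernel for primal vertex cover stated by Hecher and Kiesel (2024, Theorem 1) cannot exist unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. The single-exponential runtime they derive from it remains true (Proposition 2).

**Related Work.** The closest result is the double-exponential bound of Hecher and Kiesel (2024, Theorem 4) for the distance $k$ to paths of length $O(k)$ with pendant vertices. We shrink these components to five vertices and show that four do not suffice. For incidence vertex cover with long rules, we know of no earlier bound better than the double-exponential one from treewidth.

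For quantified Boolean formulas, Lampis and Mitsou (2017) proved a double-exponential bound for primal vertex cover, and Fichte et al. (2023) treated several deletion distances. Grigorjew and Lampis (2026) excluded dependence $2^{o(k^{d-1})}$ for $\forall\exists$ formulas in $d$-CNF with $k$ existential variables. Deletion to small components has also been studied for integer programs (Dvořák et al. 2021). The trichotomy of Truszczyński (2011) classifies programs by the shape of individual rules.

Our reductions use several known devices: saturation (Eiter and Gottlob 1995), addressing clauses in binary (Lampis and Mitsou 1 2017) or by pairs of variables (Grigorjew and Lampis 2026), and grouping variables so that groups interact sparsely (compare Cygan et al. 2017).

## Preliminaries

Let $[m]=\{1,\dots,m\}$. Logarithms are binary.

**Answer Set Programming.** A *program* $\Pi$ is a finite set of rules. We write $n$ for its size and $\mathrm{at}(\Pi)$ for its atoms. A *rule* $r$ consists of pairwise disjoint sets of atoms: the head $H_r$, the positive body $B_r^+$, and the negative body $B_r^-$.

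A rule $r$ is *active* under a set $M$ of atoms if $B_r^+\subseteq M$ and $B_r^-\cap M=\emptyset$. A set $J$ *respects* $r$ if $B_r^+\not\subseteq J$ or $H_r\cap J\ne\emptyset$. A subset $J\subseteq M$ is *$M$-closed* if it respects all rules active under $M$. The $M$-closed sets are exactly the models of the Gelfond–Lifschitz reduct $\Pi^M$ contained in $M$. So $M$ is an *answer set* iff $M$ is $M$-closed and no proper subset is.

A rule $r$ *supports* $a$ under $M$ if it is active and $H_r\cap M=\{a\}$. Every atom $a$ of an answer set $M$ is supported, since $M\setminus\{a\}$ is not $M$-closed. A rule supports at most one atom.

**Graph Representations.** The *incidence graph* $\mathcal I_\Pi$ joins each rule to its atoms. The *primal graph* joins atoms that share a rule. Apart from primal graphs, all our graphs are bipartite with sides called atoms and rules, and isomorphisms preserve the sides. Thus a $(1,1)$-graph is an edge, and a $(1,b)$-graph is a star centered at an atom.

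**Deletion Distance.** A *target class* is a nonempty class $\mathcal H$ of graphs closed under isomorphism, induced subgraphs, and disjoint unions. We let $\mathrm{dist}_{\mathcal H}(\Pi)$ be the least size of a vertex set $Z$ with $\mathcal I_\Pi-Z\in\mathcal H$.

Given $Z$, we write $S$ for its atoms and $L$ for its rules, the *global* rules. A component $C$ of $\mathcal I_\Pi-Z$ has atoms $\mathrm{at}(C)$ and *local* rules, which mention only atoms of $S\cup\mathrm{at}(C)$.

**Example 1.** Let $r_1=a\vee b\leftarrow$, $r_2=s\leftarrow a$, and $r_3=s\leftarrow b$. Deleting $s$ leaves the path $r_2,a,r_1,b,r_3$, a $(2,3)$-graph. Deleting $r_1$ as well leaves two disjoint edges.

**Known Bounds.** A CNF formula is *thin* if every clause has one to three literals, over distinct variables, and every variable occurs in at most three clauses.

**Proposition 1.**

1. *Under ETH there is $\delta>0$ such that satisfiability of thin formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$* (Impagliazzo, Paturi, and Zane 2001; Tovey 1984).
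2. *Satisfiability of a CNF formula, given with a tree decomposition of width $w$ of its incidence graph, can be decided in time $2^{O(w)}$ times a polynomial* (Samer and Szeider 2010).
3. *Consistency can be decided in time $2^{2^{O(w)}}\mathrm{poly}(n)$ if $\mathcal I_\Pi$ has treewidth $w$* (Jakl, Pichler, and Woltran 2009).

**Tame Graphs.** A graph is *tame* if it has no induced $(2,3)$-graph.

**Lemma 1.** *Let $\mathcal I_\Pi-Z$ be tame. Then each component has at most two rules or at most one atom. Given $Z$, we can test in time $2^{O(|Z|)}\mathrm{poly}(n)$ whether a set $M$ is an answer set.*

*Proof.* Suppose a component has at least three rules and two atoms. Start with one rule, and twice add a new rule together with an atom that it shares with an earlier rule. This gives a connected set of three rules and one or two atoms. Two atoms contradict tameness. If there is only one atom $a$, then by connectivity some rule $r$ contains $a$ and another atom $a'$ of the component. Now $a,a',r$ and two further rules containing $a$ induce a $(2,3)$-graph, again a contradiction.

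So $\mathcal I_\Pi-Z$ has treewidth at most two. The $M$-closed proper subsets of $M$ are the models of a CNF formula with one clause per active rule and the clause $\bigvee_{a\in M}\neg a$. Its incidence graph is a subgraph of $\mathcal I_\Pi$ plus one vertex. Apply Proposition 1(2) with width $|Z|+3$. ∎

## Vertex Cover Confines Rules of Any Length

Our algorithms guess the set $X\subseteq S$ of true atoms and the set $A\subseteq L$ of active global rules. This forces the atoms of
$$F=\bigcup_{\rho\in A}B^+_\rho\setminus S$$
to be true. If $Z$ is a vertex cover, every other true atom occurs in active rules only through their heads. We exploit that such atoms are largely interchangeable.

**Theorem 1 (VC UB).** *Consistency can be decided in time $2^{O(k)}\mathrm{poly}(n)$, where $k$ is the vertex cover size of $\mathcal I_\Pi$.*

*Proof.* Compute a minimum vertex cover $Z$ by branching. Atoms outside $S$ occur only in global rules. Enumerate all $X\subseteq S$ and $P\subseteq A\subseteq L$ such that no rule of $P$ has a head atom in $K=X\cup F$.

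For $W\subseteq\mathrm{at}(\Pi)\setminus(S\cup F)$, let $\mathrm{hit}(W)=\{\rho\in A\mid H_\rho\cap W\neq\emptyset\}$. Call $W$ *admissible* if

- the global rules active under $K\cup W$ are exactly those of $A$, and
- each atom of $W$ is in the head of a rule of $P$, and no rule of $P$ has two head atoms in $W$.

All atoms of an admissible $W$ are supported under $K\cup W$. Every answer set equals $K\cup W$ for some guess and some admissible $W$: let $P$ contain one supporting rule for each atom of $W$.

Suppose that $W,W'$ are admissible, $\mathrm{hit}(W)=\mathrm{hit}(W')$, and $K\cup W$ is an answer set. We claim that $K\cup W'$ is one too. The same rules are active under both sets, and their positive bodies lie in $K$. For $K'\subseteq K$, the set $K'\cup W$ respects these rules iff $K'\cup W'$ does. In particular $K\cup W'$ respects them.

If $J\subseteq K\cup W'$ respects them, then so does $J\cup W'$, and hence so does $(J\cap K)\cup W$. Minimality of $K\cup W$ gives $K\subseteq J$. The supporting rules then give $W'\subseteq J$, which proves the claim.

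It therefore suffices to test, by Lemma 1, one admissible $W$ for each value of $\mathrm{hit}(W)$. To find these sets, scan the atoms outside $S\cup F$ and decide for each whether it joins $W$. Record the rules hit so far and the global rules with a body literal already falsified, including by the values on $S\cup F$. An atom may join iff it is in the head of some rule of $P$ and no such rule is already hit. Keep one partial set for each of the at most $4^k$ records. At the end, the admissible sets are those that falsify exactly $L\setminus A$. ∎

**A Note on Kernels.** Hecher and Kiesel (2024, Theorem 1) state a polynomial kernel for primal vertex cover and bounded rule length. Their proof bounds the number of rules in which an atom can occur. The role of an atom, however, is a *set* of such rules, so there can be exponentially many roles.

**Proposition 2.** *Let $k$ be the vertex cover size of the primal graph. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, consistency has no kernel of size polynomial in $k$, even for disjunction-free programs with at most two atoms per rule. It can nevertheless be decided in time $3^k\mathrm{poly}(n)$ for all programs.*

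*Proof.* Take a CNF formula with $N$ variables and clauses of any length. For each variable $x$ use the rules $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$. For each clause $c$ use $\leftarrow\neg c$, together with $c\leftarrow x$ for $x\in c$ and $c\leftarrow\bar x$ for $\neg x\in c$. The program is consistent iff the formula is satisfiable, and the atoms $x,\bar x$ cover its primal graph. A polynomial kernel would thus compress CNF satisfiability to $\mathrm{poly}(N)$ bits, which implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Fortnow and Santhanam 2011; Dell and van Melkebeek 2014).

For the algorithm, let $S$ be a minimum primal vertex cover. Each rule has at most one atom outside $S$. An answer set $M$ with $M\cap S=X$ contains $a\notin S$ iff $X$ violates a rule with $a$ in its head. So $X$ determines one candidate $M$. For each $Y\subseteq X$, we search for an $M$-closed proper subset $J$ with $J\cap S=Y$, treating the atoms outside $S$ independently. There are $3^k$ pairs $Y\subseteq X$. ∎

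## Disjunction Is Hard One Edge Beyond Vertex Cover

Two of our three reductions pass through a covering problem. A *selection instance* consists of Boolean variables, a set $T_0$ of terms (conjunctions of literals), and disjoint nonempty *lists* of *alternatives*. Each alternative $a$ carries a set $T_a$ of terms. A term *covers* the assignments that satisfy it. The instance is *solvable* if one can select one alternative per list so that their terms, together with $T_0$, cover all assignments.

**The Reduction.** We use an atom $sat$, atoms $y,\bar y$ for each variable $y$, and an atom for each alternative. For a term $\tau$, the body $\hat\tau$ is obtained by replacing each literal $\neg y$ by $\bar y$.

$$
\begin{aligned}
&y\vee\bar y\leftarrow\qquad y\leftarrow sat\qquad \bar y\leftarrow sat\qquad \leftarrow\neg sat &&\text{for each variable }y &&(1)\\
&a_1\vee\dots\vee a_m\leftarrow &&\text{for each list }\{a_1,\dots,a_m\} &&(2)\\
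&sat\leftarrow\hat\tau &&\text{for each }\tau\in T_0 &&(3)\\
&sat\leftarrow a,\hat\tau &&\text{for each }a\text{ and }\tau\in T_a &&(4)
\end{aligned}
$$

**Example 2.** Let $T_0=\{\neg y\}$, and take one list $\{a,b\}$ with $T_a=\{y\}$ and $T_b=\{\neg y\}$. Then $\{a,sat,y,\bar y\}$ is an answer set. Selecting $b$ leaves $y=1$ uncovered, and accordingly $\{b,sat,y,\bar y\}$ has the closed proper subset $\{b,y\}$.

**Lemma 2 (Correctness).** *The program (1)–(4) is consistent iff the instance is solvable. This remains true if, for lists $\{a,a'\}$ of size two, the atom $a$ in any Rule (4) is replaced by $\neg a'$ or by $a,\neg a'$.*

*Proof.* An answer set contains $sat$ and all $y,\bar y$. By Rules (2) and support, it contains exactly one alternative per list. Let $M$ be any set of this form. It is $M$-closed, and in every variant the active Rules (4) are those of the selected alternatives.

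An $M$-closed set contains all selected alternatives, and it equals $M$ if it contains $sat$. So the $M$-closed proper subsets are those that omit $sat$, contain the selected alternatives, meet each pair $\{y,\bar y\}$, and include no $\hat\tau$ for a term $\tau$ of $T_0$ or of a selected alternative. Such a subset exists iff some assignment is uncovered. ∎

**Rows and Columns.** With few lists we can afford to delete Rules (2), and only stars remain. The difficulty is to fit the formula into few variables and few lists. We arrange it in a table whose rows choose truth values and whose columns choose where each clause is satisfied.

**Lemma 3 (Stars).** *Let $\varphi$ be a thin formula with $N$ variables, and let $g,b$ be positive integers with $g\le N\le bg^2$. In time $2^{O(N/g+b)}\mathrm{poly}(N)$ we can construct a program that is consistent iff $\varphi$ is satisfiable, such that deleting $39g+2\lceil\log b\rceil+1$ vertices from its incidence graph leaves only isolated rules and $(1,b)$-graphs.*

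*Proof.* Let $t=\lceil N/g\rceil\le bg$. Partition the variables into $g$ groups of size at most $t$. A clause *touches* the groups containing its variables. Each group is touched by at most $3t$ clauses, so each clause shares a group with fewer than $9t$ others. Greedily color the clauses with $9t$ colors so that clauses of equal color touch no common group.

Cut the color classes into as few pieces of at most $\lceil t/b\rceil$ clauses as possible. As there are at most $3N$ clauses, this gives at most $9t+3Nb/t\le12bg$ pieces. Name them $P_{j,s}$ for $j\in[12g]$ and $s\in[b]$, allowing empty pieces.

The selection instance has variables $u_1,\dots,u_g$ and $v_1,\dots,v_{12g}$, and a vector $z$ of $\lceil\log b\rceil$ further variables. Let $[z=s]$ be the term stating that $z$ encodes $s$. The *cell* $(i,j,s)$ is the assignment in which $z$ encodes $s$ and exactly $u_i$ and $v_j$ are true among the other variables.

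The set $T_0$ covers exactly the assignments that are not cells. It consists of $\bigwedge_i\neg u_i$, all $u_i\wedge u_{i'}$ with $i\neq i'$, the same terms for the $v_j$, and the unused codes of $z$.

*Row list $i$* has an alternative for each assignment $\alpha$ to group $i$. We say that $\alpha$ satisfies a clause if it makes one of its literals true. For each $s\in[b]$, the alternative carries the term
$$u_i\wedge[z=s]\wedge\bigwedge\{\neg v_j\mid \alpha\text{ satisfies no clause of }P_{j,s}\}.$$

*Column list $j$* has an alternative for each map $\beta$ that sends every clause of $\bigcup_sP_{j,s}$ to a group it touches. For each $s\in[b]$, it carries the term
$$v_j\wedge[z=s]\wedge\bigwedge\{\neg u_{\beta(c)}\mid c\in P_{j,s}\}.$$

A selection amounts to assignments $\alpha_1,\dots,\alpha_g$ and one map $\beta$ on all clauses. It covers the cell $(i,j,s)$ iff $\alpha_i$ satisfies a clause of $P_{j,s}$ or $\beta$ sends no clause of $P_{j,s}$ to $i$. At most one clause of $P_{j,s}$ touches group $i$. Hence all cells are covered iff every clause $c$ is satisfied by $\alpha_{\beta(c)}$. Such a selection exists iff $\varphi$ is satisfiable, and Lemma 2 applies.

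Each list has at most $3^{t+b}$ alternatives, which gives the runtime. Delete $sat$, the $2(13g+\lceil\log b\rceil)$ atoms $y,\bar y$, and the $13g$ Rules (2). Each alternative forms a component with its $b$ Rules (4). All other rules are isolated. ∎

**Results.** Two choices of $g$ and $b$ give bounds of very different size.

**Theorem 2 (Matching and Star LB).** *Assume ETH.*

1. *There is $\varepsilon>0$ such that for every $b\ge1$ and every target class $\mathcal H$ containing the $(1,b)$-graph, consistency cannot be decided in time $2^{\varepsilon bk^2}\mathrm{poly}(n)$, where $k=\mathrm{dist}_{\mathcal H}(\Pi)$.*
2. *If $\mathcal H$ contains the $(1,b)$-graphs for all $b$, it cannot be decided in time $2^{2^{o(k)}}\mathrm{poly}(n)$.*

*Proof.* For (1), fix $b$ and apply Lemma 3 with $g=\lceil\sqrt{N/b}\rceil$. The construction takes time $2^{O(\sqrt N)}$. For large $N$ we have $k\le40g$ and $bg^2\le2N$, so $bk^2\le3200N$. With $\varepsilon=\delta/4000$, we would decide $\varphi$ in time $2^{0.8\delta N+o(N)}$, contradicting Proposition 1(1).

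For (2), take $g=\lceil\log N\rceil$ and $b=\lceil N/g^2\rceil$. The construction takes time $2^{O(N/\log N)}$, and $k=O(\log N)$. We would decide $\varphi$ in time $2^{o(N)}$. ∎

The case $b=1$ also has a consequence for measures that are not deletion distances.

**Corollary 1.** *Let $p$ be a graph measure with values in $\mathbb N$ that does not increase under taking subgraphs and grows by at most a constant when a vertex is added with any edges. If consistency can be decided in time $2^{o(p(\mathcal I_\Pi)^2)}\mathrm{poly}(n)$, then under ETH vertex cover size is bounded by a function of $p$.*

*Proof.* Otherwise, graphs of bounded $p$ contain arbitrarily large matchings. Then $p$ is bounded on the class $\mathcal H$ of graphs of maximum degree at most one. So $p(\mathcal I_\Pi)=O(\mathrm{dist}_{\mathcal H}(\Pi)+1)$, contradicting Theorem 2(1). ∎

## Compression with Two Atoms per Component

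The reductions behind Theorem 2 take superpolynomial time, and Theorem 5 will show that under ETH they must. With two atoms per component, polynomial time suffices. Three rules give exponential compression, and two give quadratic compression.

**Lemma 4 (Three Rules).** *Let $G$ be any $(2,3)$-graph. From a thin formula $\varphi$ with $N$ variables we can construct in polynomial time a program that is consistent iff $\varphi$ is satisfiable, such that deleting $O(\log N)$ atoms from its incidence graph leaves only isolated rules and copies of $G$.*

*Proof.* Each variable shares a clause with at most six others. Color the variables with seven colors so that those of each clause get distinct colors. Give the $2N$ literals distinct nonzero codes of $w=\lceil\log(2N+1)\rceil$ bits.

The selection instance has seven blocks of $w$ variables, one per color. The *point* of a clause $c$ is the assignment in which each block holds the code of the literal of $c$ with that color, or zero if there is none. For each assignment that is not the point of a clause, $T_0$ has a term covering just that assignment. There are at most $2^{7w}=O(N^7)$ such terms.

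For each variable of $\varphi$ there is a list whose alternatives are its two literals. The alternative $\lambda$ carries one term, stating that the block of its color holds its code. This term covers the point of $c$ iff $\lambda\in c$. So the instance is solvable iff $\varphi$ is satisfiable.

Delete $sat$ and the $14w$ atoms $y,\bar y$. Apart from isolated rules, each component consists of two alternatives, their Rule (2), and two Rules (4). In $G$, some rule is adjacent to both atoms, and each of the other two is adjacent to at least one. The variants in Lemma 2 give each Rule (4) any desired nonempty neighborhood among the two atoms. So each component can be made a copy of $G$. ∎

**The Reduction for Two Rules.** With two rules, we let a component decide on one *occurrence* $o=(c,\lambda)$, where $\lambda$ is a literal of the clause $c$. Global rules compare these decisions.

Let $g=\lceil\sqrt{3N}\rceil$, and let $Q$ be the union of disjoint sets $Q_1,\dots,Q_6$ of $g$ atoms each. Assign distinct pairs $(u_o,v_o)\in Q_1\times Q_2$ to the positive occurrences, distinct pairs $(u_o,v_o)\in Q_3\times Q_4$ to the negative ones, and distinct pairs $(u_c,v_c)\in Q_5\times Q_6$ to the clauses. A *query* is a set $\{u_c,v_c\}$ for a clause $c$, or a set $\{u_o,v_o,u_{o'},v_{o'}\}$ for occurrences $o,o'$ of complementary literals.

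$$
\begin{aligned}
&q\leftarrow sat\qquad\leftarrow\neg sat &&\text{for each }q\in Q&&(5)\\
&sat\vee\textstyle\bigvee_{q\in Q\setminus Y}q\leftarrow Y &&\text{for each non-query }Y\subseteq Q,\ |Y|\le4&&(6)\\
&sat\leftarrow Y &&\text{for each }Y\subseteq Q,\ |Y|=5&&(7)\\
&a_o\vee\bar a_o\leftarrow u_c,v_c &&\text{for each }o=(c,\lambda)&&(8)\\
&v_o\leftarrow a_o &&\text{for each }o&&(9)\\
&sat\vee\textstyle\bigvee_{o:\,u_o=u}a_o\leftarrow u &&\text{for each }u\in Q_1\cup Q_3&&(10)
\end{aligned}
$$

**Lemma 5 (Two Rules).** *Let $G$ be any $(2,2)$-graph. From a thin formula $\varphi$ with $N$ variables we can construct in polynomial time a program that is consistent iff $\varphi$ is satisfiable, such that deleting $O(\sqrt N)$ vertices from its incidence graph leaves only isolated rules and copies of $G$.*

*Proof.* Take Rules (5)–(10), and delete $Q$, $sat$, and the $2g$ Rules (10). This leaves isolated rules and a path on four vertices for each occurrence. The only other $(2,2)$-graph is the four-cycle. To obtain it, add $\neg\bar a_o$ to the body of (9), which does not affect the argument below.

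An answer set contains $Q$ and $sat$. Only Rule (8) can then support $a_o$ or $\bar a_o$, so exactly one of them is true. Let $M$ be any set of this form; it is $M$-closed. Call $o$ *chosen* if $a_o\in M$.

By (5) and (8), an $M$-closed set containing $sat$ equals $M$. For $J\subseteq M\setminus\{sat\}$, Rules (6) and (7) say exactly that $Y=J\cap Q$ is a query. We determine which queries extend to an $M$-closed set $J$.

Let $Y=\{u_c,v_c\}$. By (9), $J$ contains no $a_o$. By (8), it contains $\bar a_o$ for all occurrences $o$ in $c$, so none of them is chosen. Conversely, if none is chosen, then $Y$ together with these atoms $\bar a_o$ is $M$-closed.

Let $Y=\{u_o,v_o,u_{o'},v_{o'}\}$. By (10), $J$ contains some $a_{o''}$ with $u_{o''}=u_o$, and (9) gives $v_{o''}\in Y$. Since $o''$ and $o$ have the same sign, $v_{o''}=v_o$ and thus $o''=o$. So $o$ is chosen, and likewise $o'$. Conversely, if both are chosen, then $Y\cup\{a_o,a_{o'}\}$ is $M$-closed.

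Hence $M$ is an answer set iff every clause has a chosen occurrence and no two chosen occurrences are complementary. Such a choice exists iff $\varphi$ is satisfiable. ∎

## Matching Algorithms and the Classification

We now show that these reductions exhaust the sources of hardness. In Lemma 4, each of the two choices in a component excludes closed subsets that the other permits. In a tame component, the choices can instead be ordered by how much they exclude. Once their effect on the global rules is guessed, which takes $O(k^2)$ bits, all but $k$ components can choose greedily. The proofs of Lemmas 6 and 7 and of Theorem 3 are in the appendix.

Let $\mathcal I_\Pi-Z$ be tame, with $|Z|\le k$ and $k\ge1$. Fix $X\subseteq S$ and $A\subseteq L$, and define $F$ as before. For a component $C$, a set $U\subseteq\mathrm{at}(C)$, and $Y\subseteq X$, let
$$R_C(U,Y)=\{V\subseteq U\mid Y\cup V\text{ respects all local rules of }C\text{ active under }X\cup U\}.$$
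We call $U$ an *option* of $C$ if $R_C(U,X)=\{U\}$, $F\cap\mathrm{at}(C)\subseteq U$, and $U\cap B^-_\rho=\emptyset$ for all $\rho\in A$. A component is *flexible* if it has at least two options. We read $Y$ as an assignment to $S$.

**Lemma 6 (Exchange).** *All options can be listed in polynomial time. For a flexible component $C$, we can compute in polynomial time a rank $\mathrm{rk}(U)\in\{0,1,2\}$ and a guard $\gamma_U$ for each option $U$. Each guard is $\top$ or a clause over $S$, and for all options $U,U'$ of $C$ and all $Y\subseteq X$:*

1. *If $V\in R_C(U,Y)$ and $V\not\subseteq F$, then $Y\models\gamma_U$.*
2. *If $\mathrm{rk}(U)\le\mathrm{rk}(U')$ and $V'\in R_C(U',Y)$, then there is $V\in R_C(U,Y)$ such that $V\cap F=V'\cap F$, and such that $U\setminus F\subseteq V$ if $Y\models\gamma_U$.*

Let $\Lambda$ consist of $\top$ and the literals over $S$. We regard $\top$ as its own only disjunct. The *signature* of an option $U$ of a flexible component is
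$$\sigma(U)=\{(\rho,\lambda)\in A\times\Lambda\mid H_\rho\cap(U\setminus F)\ne\emptyset,\ \lambda\text{ is a disjunct of }\gamma_U\}.$$
Options of other components get rank $0$ and signature $\emptyset$. Given $D\subseteq A\times\Lambda$, the *default* of a component is an option of largest rank among those with signature contained in $D$. Ties are broken in a fixed way. If there is no such option, the default is undefined.

**Lemma 7 (Normal Form).** *If $\Pi$ is consistent, there are $X,A,D$, a set $E$ of at most $k$ components, and an answer set $M'$ with $M'\cap S=X$ that takes the default on every component outside $E$. The components in $E$ contain at most $3k$ atoms of $M'$.*

**Theorem 3 (Tame UB).** *Given $Z$ as above, consistency can be decided in time*

1. *$2^{O(k^2)}n^{O(k)}$;*
2. *$n^{O(k)}$, if $\mathcal I_\Pi-Z$ has no induced $(2,2)$-graph;*
3. *$2^{O(bk^2)}\mathrm{poly}(n)$, if every component has at most $b$ rules, where $b\ge2$.*

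By Theorem 2(1), the factor $b$ in the last exponent is also necessary under ETH.

**Results.** Combining the bounds gives both classifications.

**Theorem 4 (Trichotomy).** *Let $\mathcal H$ be a target class and $k=\mathrm{dist}_{\mathcal H}(\Pi)$. For programs with rules of arbitrary length, and up to factors polynomial in $n$, the following holds.*

1. *If $\mathcal H$ contains no edge, consistency can be decided in time $2^{O(k)}$, and under ETH not in time $2^{o(k)}$.*
2. *If $\mathcal H$ contains an edge, no $(2,3)$-graph, and only finitely many $(1,b)$-graphs, it can be decided in time $2^{O(k^2)}$, and under ETH not in time $2^{o(k^2)}$.*
3. *Otherwise, under ETH it cannot be decided in time $2^{2^{o(k)}}$. If $\mathcal H$ has bounded treewidth, time $2^{2^{O(k)}}$ suffices.*

*Proof.* In (1), $k$ is at least the vertex cover size, so Theorem 1 applies. For the lower bound, the encoding in Proposition 2 turns a thin formula into a program with $O(N)$ atoms and rules.

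In (2), fix $b\ge2$ such that $\mathcal H$ omits the $(1,b+1)$-graph. By branching on induced $(2,3)$-graphs and $(1,b+1)$-graphs, we find at most $k$ vertices meeting all of them in time $2^{O(k)}\mathrm{poly}(n)$. By Lemma 1, the remaining components have at most $b$ rules, so Theorem 3(3) applies. The lower bound is Theorem 2(1) for the $(1,1)$-graph.

In (3), $\mathcal H$ contains a $(2,3)$-graph or, being hereditary, all $(1,b)$-graphs. The lower bound follows from Lemma 4 with Proposition 1(1), or from Theorem 2(2). The upper bound is Proposition 1(3). ∎

**Corollary 2.** *For fixed $c$, let $k$ be the number of deletions that leave components of $\mathcal I_\Pi$ with at most $c$ vertices. Under ETH, the optimal dependence on $k$ is $2^{\Theta(k)}$ for $c=1$, $2^{\Theta(k^2)}$ for $2\le c\le4$, and $2^{2^{\Theta(k)}}$ for $c\ge5$.*

**Theorem 5 (Compression).** *For a target class $\mathcal H$, let*
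$$f(N)=\begin{cases}N&\text{if $\mathcal H$ contains no edge,}\\ N/\log N&\text{if it contains an edge but no $(2,2)$-graph,}\\ \sqrt N&\text{if it contains a $(2,2)$-graph but no $(2,3)$-graph,}\\ \log N&\text{if it contains a $(2,3)$-graph.}\end{cases}$$
*There is a polynomial-time many-one reduction from satisfiability of thin formulas with $N$ variables to consistency with $\mathrm{dist}_{\mathcal H}(\Pi)=O(f(N))$. Under ETH there is none with $\mathrm{dist}_{\mathcal H}(\Pi)=o(f(N))$, provided in the last case that $\mathcal H$ has bounded treewidth.*

*Proof.* The reductions are, in order: the encoding in Proposition 2; Lemma 3 with $b=1$ and $g=\lceil N/\log N\rceil$, for large $N$; Lemma 5; and Lemma 4.

For the converse, let $k=\mathrm{dist}_{\mathcal H}(\Pi)+1$. In the second and third case we first remove all induced $(2,2)$-graphs or $(2,3)$-graphs, respectively, by branching. Theorem 1, Theorem 3(2), Theorem 3(1), and Proposition 1(3) then give the runtimes
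$$2^{O(k)}\mathrm{poly}(n),\qquad n^{O(k)},\qquad 2^{O(k^2)}n^{O(k)},\qquad 2^{2^{O(k)}}\mathrm{poly}(n).$$
Each is $2^{o(N)}$ when $n=\mathrm{poly}(N)$ and $k=o(f(N))$. ∎

## Discussion and Conclusion

The answer to the question of Hecher and Kiesel depends on what counts as single exponential. If any polynomial may appear in the exponent, there is room below vertex cover size: after the deletions, a component may keep two rules and any number of atoms. If the exponent must be linear, their expectation is correct for the parameters studied here. Under ETH, allowing single edges to remain already makes it quadratic.

The two classifications have different boundaries. Under ETH, distance to star forests is double-exponentially hard, although polynomial-time reductions can compress it only by a logarithmic factor. Exponential compression in polynomial time therefore cannot reach every double-exponential lower bound.

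**Future Work.** Our superlinear exponents use long rules, so the trichotomy makes no claim for programs of bounded rule length. It also leaves out classes that are not closed under disjoint unions, such as complete bipartite graphs. We have not determined the best base in Theorem 1, or how the regimes change when answer sets are counted.

## Additional Proofs for the Matching Algorithms

**Proof of Lemma 6.** Let $U$ be an option and $h\in U$. Since $U\setminus\{h\}\notin R_C(U,X)$, a local rule supports $h$ under $X\cup U$. By Lemma 1, $|U|\le2$, so the options can be listed in polynomial time.

Options are pairwise incomparable. Indeed, suppose $U\subsetneq U'$ are options. A local rule that is active under $X\cup U'$ and has its positive body in $X\cup U$ is also active under $X\cup U$, so $X\cup U$ respects it. Hence $U\in R_C(U',X)$, a contradiction.

A flexible component $C$ thus has only nonempty options and at least two atoms. By Lemma 1 it has at most two rules. Call a rule of $C$ *usable* if, for some option $U$, it supports an atom of $U$ under $X\cup U$. At least one rule is usable.

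*Case 1: $C$ contains an atom $f\in F$.* Every option contains $f$. By incomparability it has the form $\{f,h\}$, where $h$ belongs to no other option. In particular $h\notin F$. The rule supporting $f$ has $f$ in its head, and the rule supporting $h$ does not. So in all options the same rule $r_1$ supports $f$, and the other rule $r_2$ supports $h$.

The atom $h$ does not occur in $r_1$. It is not in the head or the negative body, because $r_1$ supports $f$ under $X\cup\{f,h\}$. It is not in the positive body, because $r_1$ is active for another option.

Give all options rank $0$ and guard $\top$. For (2), let $U=\{f,h\}$ and put $V=(V'\cap\{f\})\cup\{h\}$. Then $Y\cup V$ respects $r_2$ through $h$. It respects $r_1$ because it agrees with $Y\cup V'$ on the atoms of $r_1$.

*Case 2: $C$ contains no atom of $F$, and all its rules are usable.* A usable rule has no head atom in $X$. If it is active under $X\cup U$ for an option $U$, it therefore has a head atom in $U$. So $U\in R_C(U,Y)$ for every $Y\subseteq X$. Give all options rank $0$ and guard $\top$, and take $V=U$.

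*Case 3: $C$ contains no atom of $F$, and has a usable rule $r_1$ and a rule $r_2$ that is not usable.* Each option is a singleton $U=\{h\}$ with $h$ supported by $r_1$. In particular $B^+_{r_1}\subseteq X$. For $i=1,2$ let
$$\kappa_i=\bigvee_{s\in H_{r_i}\cap S}s\ \vee\bigvee_{s\in B^+_{r_i}\cap S}\neg s.$$
Define rank and guard by the status of $r_2$ under $X\cup\{h\}$:

| Status of $r_2$ | Rank | Guard | $R_C(U,Y)\neq\emptyset$ iff $Y$ satisfies |
|---|---|---|---|
| inactive, or $h\in H_{r_2}$ | $0$ | $\top$ | $\top$ |
| active, $h\in B^+_{r_2}$ | $1$ | $\kappa_2$ | $\kappa_1\vee\kappa_2$ |
| active, $h$ does not occur | $2$ | $\top$ | $\kappa_2$ |

We verify the last column. At rank $0$, $\{h\}$ always belongs to $R_C(U,Y)$. At rank $1$, $\{h\}$ belongs to it iff $Y\models\kappa_2$, and $\emptyset$ belongs to it iff $Y\models\kappa_1$. At rank $2$, the rule $r_2$ requires $Y\models\kappa_2$, and then $\{h\}$ belongs to it.

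The conditions in the last column get stronger with the rank. Moreover, whenever $R_C(U,Y)$ is nonempty, it contains $\{h\}$ iff $Y\models\gamma_U$. Both claims follow. ∎

**Proof of Lemma 7.** Let $M$ be an answer set, let $X=M\cap S$, and let $A$ be the set of global rules active under $M$. Choose a *witness* for each global rule $\rho$: an atom of $H_\rho\cap M$ if $\rho\in A$, and an atom of $(B^+_\rho\setminus M)\cup(B^-_\rho\cap M)$ otherwise. Let $E$ be the set of components containing a witness, so $|E|\le k$. Of the atoms of $M$ in these components, at most $k$ are supported by global rules, and at most two per component by local rules. So there are at most $3k$.

For $C\notin E$, the set $U_C=M\cap\mathrm{at}(C)$ is an option. We only need to exclude a proper subset $V\in R_C(U_C,X)$. For such a $V$, the set $(M\setminus U_C)\cup V$ would respect all active local rules. It would respect the rules of $A$ through their witnesses. This contradicts the minimality of $M$.

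Let $D=\bigcup_{C\notin E}\sigma(U_C)$. Every $C\notin E$ then has a default $U'_C$, and $\mathrm{rk}(U'_C)\ge\mathrm{rk}(U_C)$. Obtain $M'$ from $M$ by replacing each such $U_C$ by $U'_C$.

The witnesses keep their values. So the rules of $L\setminus A$ stay inactive and those of $A$ stay respected. By the definition of options, the rules of $A$ stay active, and $M'$ respects the local rules active under it. Thus $M'$ is $M'$-closed.

Suppose $J'\subsetneq M'$ is $M'$-closed, and let $Y=J'\cap S$. Then $J'$ omits an atom of $M'$ that lies in $S$ or in a component of $E$. Otherwise $Y=X$, and for every $C\notin E$ we would have $J'\cap\mathrm{at}(C)\in R_C(U'_C,X)=\{U'_C\}$, giving $J'=M'$.

Define $J\subseteq M$ as follows. On each flexible $C\notin E$, take the set $V$ that Lemma 6(2) provides for $U_C$, $U'_C$, and $V'=J'\cap\mathrm{at}(C)$. Everywhere else, let $J$ agree with $J'$. By the previous paragraph $J\ne M$. By construction, $J$ respects all local rules active under $M$ and agrees with $J'$ on $S\cup F$.

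Let $\rho\in A$ with $B^+_\rho\subseteq J$. Since $B^+_\rho\subseteq S\cup F$, also $B^+_\rho\subseteq J'$, so $J'$ contains some $h\in H_\rho$. If $h\in J$, then $J$ respects $\rho$.

Otherwise $h\notin F$, and $h$ lies in a flexible component $C\notin E$. By Lemma 6(1), $Y$ satisfies a disjunct $\lambda$ of the guard of $U'_C$. So $(\rho,\lambda)\in\sigma(U'_C)\subseteq D$. By the definition of $D$, there is a flexible $\tilde C\notin E$ with $(\rho,\lambda)\in\sigma(U_{\tilde C})$. Then $Y$ satisfies the guard of $U_{\tilde C}$, so $J$ contains $U_{\tilde C}\setminus F$, which meets $H_\rho$. Again $J$ respects $\rho$.

So $J$ is an $M$-closed proper subset of $M$, a contradiction. Hence $M'$ is an answer set. ∎

**Proof of Theorem 3.** Every candidate is tested by Lemma 1. It suffices to show that some candidate is an answer set whenever $\Pi$ is consistent.

(1) There are $2^{O(k^2)}$ triples $X,A,D$. For each, enumerate $E$ and the at most $3k$ true atoms in its components, and use defaults elsewhere. Lemma 7 gives correctness.

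(2) A connected graph with at least two atoms and two rules contains a path on four vertices, and hence an induced $(2,2)$-graph. So Case 3 of Lemma 6 does not arise, and all guards are $\top$. We may then restrict (1) to $D\subseteq A\times\{\top\}$, which leaves $2^{O(k)}$ triples.

(3) We must avoid enumerating $E$. Call two atoms of a component *twins* if they occur in the same rules and in the same parts of them. A component has at most $4^{k+2}$ twin classes; fix a representative of each. Two twins cannot both belong to an answer set, since neither would be supported. Exchanging two twins maps every rule to itself.

So in Lemma 7 we may assume that on each component of $E$, the set $M'$ is *small*, meaning that it consists of at most $3k$ representatives. Each component has $2^{O(k^2)}$ small sets, and we list them.

Fix $X,A,D$. Let $U=\{h_1,\dots,h_t\}\subseteq\mathrm{at}(C)$, in a fixed order. The *profile* of $(C,U)$ records

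- the number $t$ and, for each $i\in[t]$, the global rules with $h_i$ in the head and those with $h_i$ in the positive body;
- the global rules with a body literal over $\mathrm{at}(C)$ that is false under $U$;
- for each local rule $r$ of $C$ active under $X\cup U$, the sets $H_r\cap(X\cup U)$ and $B_r^+$, with each $h_i$ replaced by $i$.

For $t\le3k$, a profile takes $O((t+b)k)$ bits.

For a set $M$ with $M\cap S=X$, the multiset of profiles of $(C,M\cap\mathrm{at}(C))$ over all components determines the active global rules. It also determines the positive body and the true head atoms of every active rule, up to renaming the atoms of $M\setminus S$. Hence it determines whether $M$ is an answer set.

Label each component by the profile of its default, or by $\bot$ if it has none. Enumerate all sequences $(p_1,q_1),\dots,(p_e,q_e)$ with $e\le k$, where each $p_i$ is a label and the $q_i$ are profiles with at most $3k$ atoms in total. Such a sequence takes $O(bk^2)$ bits.

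By bipartite matching, look for distinct components $C_1,\dots,C_e$ such that $C_i$ has label $p_i$ and a small set with profile $q_i$. If they exist, use these small sets on the $C_i$ and defaults elsewhere. Discard the result if a required default is undefined.

For the triple and the sequence that describe $M'$ and $E$, a matching exists. Every matching leaves the same multiset of labels unmatched, namely the labels of the components outside $E$, and none of these is $\bot$. The candidate therefore has the same multiset of profiles as $M'$ and is an answer set. The total time is $2^{O(bk^2)}\mathrm{poly}(n)$. ∎
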